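# A Polylogarithmic Shift Is Enough: Learning Successor Measures of Arbitrary Markov Chains from Nearly Linear Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the dynamics of a Markov decision process with $n$ state-action pairs can require order $n^2$ transitions. Dubail, Stojanovic and Proutiere showed that the *shifted* successor measure can be learned from nearly $n$ transitions when local mixing makes it approximately low-rank. We show that, for error averaged over stationary starting points, no structural assumption is needed. For every Markov chain, every fixed discount factor and every fixed accuracy $\varepsilon$, a random shift of size $O((\log n)^{2/\varepsilon})$ makes the plug-in estimator $\varepsilon$-accurate in total variation from $n(\log n)^{O(1/\varepsilon)}$ transitions. The result follows from a sum rule: the errors at all shifts $k$, added with weights close to $1/k$, total at most $2\log\log n+O(1)$. The sum rule holds for adaptively collected data, including a single trajectory that never mixes, and simultaneously for all policies covered by the data. A matching lower bound shows that the constant $2$ is optimal and that $n(\log n)^{\Theta(1/\varepsilon)}$ is the true sample complexity. Finally, we show that a polylogarithmic shift makes every successor measure close to the positive part of a matrix of rank $n^{o(1)}$.

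## 1 Introduction

The successor measure records where a policy goes from each starting point [2]. It is the object learned by forward-backward methods [3] and by contrastive goal-conditioned reinforcement learning (RL) [4]. It has $n^2$ entries, so its practical usefulness calls for an explanation.

Dubail, Stojanovic and Proutiere [1] proposed one. Discarding the first $k$ steps gives the chain time to mix locally, and the resulting matrix may become approximately low-rank. Their nearly linear sample bound requires bounded spectral irrecoverability, a singular gap, a bounded condition number and a nearly uniform invariant measure. These requirements depend on the environment, and they may fail at every shift. This leaves the general question open:

*Does shifting make the successor measure learnable in every environment, and how large must the shift be?*

We answer both parts. The key fact is that a chain can be hard to learn at any given time scale, but no chain is hard at many time scales. Our contributions are as follows.

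(a) We prove a sum rule for the plug-in estimator that holds in every finite MDP (Theorem 1). It assumes nothing about rank, mixing, reversibility or irreducibility. One dataset serves all the policies that it covers.

(b) We deduce that a polylogarithmic shift, drawn without looking at the data, gives nearly linear sample complexity (Corollary 1). A single trajectory from an arbitrary initial state suffices.

(c) We prove a lower bound for all learners, including those that query adaptively and choose their own shift (Theorem 2). The shift needed for accuracy $\varepsilon$ is $(\log n)^{(2+o(1))/\varepsilon}$, where $n\to\infty$ first and then $\varepsilon\to0$.

(d) We show that features of dimension $n^{o(1)}$ always exist after a polylogarithmic shift, provided their inner product is rectified (Theorem 3). Without rectification this is false.

## 2 Related Work

**Sample complexity bounds.** For general chains, the cost of learning the transition matrix is quadratic in the number of states. This holds for worst-row error [5] and for a recent mixing-free loss [6]. Reward-free RL has a similar barrier [7]. Smaller bounds are known under low rank [8], low rank plus sparsity [9] and spectral recoverability [1]. Bounds for the related problem of estimating average mixing times involve the effective support of the $k$-step joint law, which can be of order $n^2$ [10]. We know of no earlier subquadratic total variation guarantee for multi-step kernels of arbitrary chains.

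**Sparse models of random walks.** Multi-step walks admit spectral sparsifiers [11]. Spectral accuracy does not imply accuracy of the rows. For example, the uniform kernel sampled polylogarithmically many times per row is spectrally accurate, but every row has total variation error close to one. The gain from recombining pieces of different trajectories was studied for value estimation in [12].

**Techniques.** We use a second moment argument restricted to typical paths. Related ideas appear in work on entropic cutoff [13] and on the spread lemma [14]. Lemma 3 below is a discrete form of Riesz's rising sun lemma. Theorem 3 combines random projection [19] with the standard device of finding a scale at which entropy changes little, as in [15]. Rectified low-rank decompositions were studied in [16]. To our knowledge, the partition argument behind the sum rule and the matching construction are new.

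## 3 Preliminaries

### 3.1 MDPs and shifted successor measures

Let $\mathcal S$ be a finite state space and $\mathcal X$ the set of state-action pairs, with $n=|\mathcal X|\ge3$. The dynamics form a stochastic matrix $P\in\mathbb R^{\mathcal X\times\mathcal S}$. We view a policy as a stochastic matrix $\pi\in\mathbb R^{\mathcal S\times\mathcal X}$ whose row $s$ is supported on the pairs $(s,a)$. It induces the chain $P_\pi=P\pi$ on $\mathcal X$. A Markov chain is an MDP with one action per state, and we then omit $\pi$.

For $\gamma\in[0,1)$, let $H=\lceil(1-\gamma)^{-1}\rceil$, and let $\tau$ have law $\mathbb P(\tau=t)=(1-\gamma)\gamma^t$ for $t\ge0$. We normalize the $k$-shifted successor measure of [1] so that it is stochastic:
$$M_{\pi,k}=(1-\gamma)P_\pi^k(I-\gamma P_\pi)^{-1}=\mathbb E\,P_\pi^{k+\tau}.$$
Taking $\gamma=0$ gives $P_\pi^k$. Logarithms are natural, and we write
$$w_k=\log(1+1/k),\qquad\text{so that}\qquad\sum_{k=H}^{K-1}w_k=\log(K/H).$$

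### 3.2 Measure-averaged total variation

For a probability measure $\nu$ on $\mathcal X$, define
$$d_\nu(A,B)=\sum_x\nu(x)\,\|A(x,\cdot)-B(x,\cdot)\|_{\rm TV},\qquad\|\cdot\|_{\rm TV}=\tfrac12\|\cdot\|_1 .$$
For a stochastic estimate $\widehat M$ of $M$, this is the largest average error in normalized value over rewards in $[0,1]$, where each starting point may have its own reward. It also controls relative error on hindsight goals. If $x\sim\nu$ and $g\sim M(x,\cdot)$, then
$$\mathbb E\,\big|\widehat M(x,g)/M(x,g)-1\big|\le2\,d_\nu(\widehat M,M).$$

### 3.3 Data and coverage

The data consist of $T$ transitions. At each step, a pair $x$ is selected by an arbitrary, possibly randomized rule that depends on the past. A next state is then drawn from $P(x,\cdot)$. This includes generative models and trajectories.

Let $Z_x$ be the number of times $x$ is selected. Let $\widehat P$ be the empirical transition matrix, with a fixed default row when $Z_x=0$. The plug-in estimator $\widehat M_{\pi,k}$ is obtained by replacing $P$ with $\widehat P$.

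**Definition 1 (Coverage).** Let $K\ge2$ be an integer. A pair $(\pi,\nu)$ is *$K$-covered* by the counts $Z$ if
$$Z_x\ge nK^{21}\nu(x)\ \text{ for all }x,\qquad\text{and}\qquad\|\nu P_\pi-\nu\|_{\rm TV}\le K^{-3}.$$

Any invariant measure, however uneven, can be covered with at most $2nK^{21}$ queries.

## 4 Estimation of the Shifted Successor Measure

### 4.1 Main results

**Theorem 1 (Sum rule).** Consider any MDP, any data collection rule, any integer $K\ge2$ and any $T\le n\exp(K^{16})$. With probability at least $1-e^{-nK}$, simultaneously for all $K$-covered pairs $(\pi,\nu)$ and all $\gamma\in[0,1)$,
$$\sum_{k=H}^{K-1}w_k\,d_\nu\big(\widehat M_{\pi,k},M_{\pi,k}\big)\le2\log\Big(2+\frac{\log n}{\log K}\Big)+7.\tag{1}$$

The total weight on the left is $\log(K/H)$, while the right side does not grow with $K$. Hence the shifts with error above $\varepsilon$ have total weight at most $(2\log\log n+O(1))/\varepsilon$.

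**Corollary 1.** Let $\varepsilon\in(0,1)$ and $K=\lceil H(100\log n)^{2/\varepsilon}\rceil$. Draw $k\in\{H,\dots,K-1\}$ with probability proportional to $w_k$, independently of the data.

(i) On the event of Theorem 1, every $K$-covered pair satisfies $\mathbb E_k\,d_\nu(\widehat M_{\pi,k},M_{\pi,k})\le\varepsilon$.

(ii) Suppose the data are one trajectory of length $T=nK^{21}$ under a policy $\pi$, from any initial state. With probability at least $1-2e^{-nK}$, the same bound holds for $\pi$ and the empirical measure $\nu=Z/T$.

Both results are proved in Appendix C. The next theorem, proved in Appendix D, shows that the exponential dependence on $1/\varepsilon$ is unavoidable.

**Theorem 2 (Lower bound).** For every $\theta\in(0,1)$ there is $\varepsilon_0>0$ such that the following holds. Fix $\varepsilon\in(0,\varepsilon_0)$, $\gamma\in[0,1)$ and $A>0$. Let $n$ be sufficiently large, let $1\le N\le(\log n)^A$, and set
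$$K_0=(\log n)^{(2-\theta)/\varepsilon}.$$
There is a family of chains on at most $n$ states, with a common known invariant measure $\nu$, that has the following property. Suppose a learner makes at most $nN$ adaptive queries and then outputs a shift $k\ge1$ and a stochastic matrix $\widehat M$. If $k\le K_0$ always, or if $N\le K_0$, then
$$\mathbb E\,d_\nu(\widehat M,M_k)>\varepsilon$$
for some chain in the family.

Thus, for fixed $\gamma$ and small fixed $\varepsilon$, a learner free to choose its shift has minimax sample complexity $n(\log n)^{\Theta(1/\varepsilon)}$. Moreover, no estimator with stochastic outputs satisfies (1) with a leading constant below $2$, whatever the additive constant. Otherwise the proof of Corollary 1 would produce shifts smaller than $K_0$.

### 4.2 Discussion

(a) *Averaging over starting points is necessary.* Make half of the states absorbing, and let every other state jump to an arbitrary distribution on that half. Then $M_k=P$ for every $k\ge1$. Learning the transient rows takes order $n^2$ samples at every shift. So no general theorem can control the worst row, or drop the near-invariance of $\nu$.

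(b) *A small shift cannot be fixed in advance.* Consider a chain with a clock of period $k$ that makes one unknown doubly stochastic transition per period and otherwise only advances the clock. Learning $P^k$ means learning an arbitrary doubly stochastic matrix on $n/k$ states. The random shift in Corollary 1 avoids such scales without locating them.

(c) *Policies may depend on the data.* Theorem 1 is uniform over covered pairs. It therefore applies to a learned family of policies, as in forward-backward models. The difficult shifts may differ between policies.

(d) *Dependence on the horizon.* The sample size in Corollary 1 is polynomial in $H$. For a slightly different notion of shift it can be made linear. Observing a trajectory after independent waiting times distributed as $\tau$ gives a trajectory of the chain $M_{\pi,0}$. Its $j$-th power is the successor measure shifted by a sum of $j-1$ such times. Corollary 1, applied to this chain with discount $0$, uses at most $nH(100\log n)^{O(1/\varepsilon)}$ original steps in expectation.

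(e) *Comparison with [1].* Under its structural assumptions, [1] obtains a stronger norm and a better dependence on $\varepsilon$. Theorem 1 applies to every environment and uses no spectral truncation.

## 5 Why Structure Emerges: Information Across Time Scales

### 5.1 Fragile paths

Let $Q$ be a chain on at most $n$ states with an invariant measure $\nu$ of full support. Given a path $(x_t)$ of positive probability and an integer interval $I=[u,v]$, possibly a single point, define
$$a(I)=\log\frac{n\,\nu(x_v)}{Q^{v-u}(x_u,x_v)}.$$
When $\nu$ is uniform on $n$ states, $a(I)$ is the surprisal of the endpoint given the start. Fix an integer $K\ge2$ and set $\lambda=5\log K$.

**Definition 2 (Fragility).** An interval $J$ is *fragile* if its points can be partitioned into consecutive intervals $I_0,\dots,I_r$, with $r\ge1$, such that
$$a(J)>\sum_{i=0}^ra(I_i)+3\lambda r .$$
Let $\beta_k$ be the probability that $[0,k]$ is fragile for the stationary chain.

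Informally, a path is fragile when some of its transitions carry much information that the remaining pieces do not account for. Only such paths cause substantial estimation error.

**Proposition 1.** Let $1\le k<K$. Let $R_1,\dots,R_k$ be random matrices with mutually independent rows, where $R_i(z,\cdot)$ is the empirical law of $m_z=\lceil nK^{18}\nu(z)\rceil$ independent draws from $Q(z,\cdot)$. Then
$$\mathbb E\,d_\nu(R_1\cdots R_k,Q^k)\le\beta_k+1/K.$$

Fragility forces a regularized version of $a$ to grow at least linearly with the length of the interval. This quantity stays between $\lambda$ and $\log n+2\lambda$, so such growth is possible on few scales.

**Proposition 2.** For every stationary chain on at most $n$ states,
$$\sum_{k=1}^{K-1}w_k\beta_k\le2\log\Big(2+\frac{\log n}{\log K}\Big)+\frac32 .$$

Both propositions are proved in Appendix B.

### 5.2 Rectified low-rank representations

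Low rank cannot explain Theorem 1. For the identity chain with uniform $\nu$, any matrix within distance $\varepsilon$ of $M_k=I$ has a strictly diagonally dominant principal submatrix of size at least $(1-2\varepsilon)n$. Its rank is therefore at least that large. Taking a positive part removes this obstruction for every chain.

**Theorem 3.** There is a universal constant $C$ with the following property. Let $P$ be any chain on $n$ states with invariant measure $\nu$. Let $\varepsilon\in(0,1)$, and let $L\ge1$ be an integer. For at least half of the shifts $k\in\{2H,4H,\dots,2^LH\}$, there are maps $\phi,\psi:\mathcal X\to\mathbb R^d$ with
$$d\le\big(2Hn^{1/L}\big)^{C/\varepsilon}\log n$$
such that $\widetilde M(x,y)=\nu(y)\max\{0,\langle\phi(x),\psi(y)\rangle\}$ satisfies $d_\nu(\widetilde M,M_k)\le\varepsilon$.

For fixed $\varepsilon$ and $\gamma$, taking $L=\lceil\log\log n\rceil$ gives polylogarithmic shifts and dimension $n^{O(1/\log\log n)}$. The proof is in Appendix E.

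## 6 Limitations and Future Work

**Size of the polylogarithm.** We have not optimized the power $K^{21}$, and the sample bound improves on $n^2$ only for extremely large $n$. As $\varepsilon\to0$, the exponent of $\log n$ in the sample complexity lies between $(2-o(1))/\varepsilon$ and $42/\varepsilon$. Only the exponent of the shift is determined asymptotically.

**Control.** Our results concern the evaluation of covered policies. They do not show that acting greedily on a shifted successor measure is near-optimal for an unshifted objective.

**Representations.** Theorem 3 is an existence statement. We do not prove that its dimension is optimal, or that gradient methods find such features.

## 7 Conclusion

The statistical benefit of shifting holds in every finite Markov chain. For fixed accuracy, the difficult shifts occupy a logarithmic range of length $O(\log\log n)$. At the remaining shifts below $K$, the empirical model built from $nK^{O(1)}$ transitions is accurate. A random polylogarithmic shift exploits this fact, and its size is essentially optimal.

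## Appendix A. Four Elementary Lemmas

**Lemma 1.** For square stochastic matrices $A,B$ and any probability measure $\nu$,
$$d_\nu(A^k,B^k)\le k\,d_\nu(A,B)+k^2\|\nu A-\nu\|_{\rm TV}.$$

*Proof.* Write $A^k-B^k=\sum_{i<k}A^i(A-B)B^{k-1-i}$. Stochastic matrices contract total variation, so the $i$-th term contributes at most
$$d_{\nu A^i}(A,B)\le d_\nu(A,B)+\|\nu A^i-\nu\|_{\rm TV}\le d_\nu(A,B)+i\|\nu A-\nu\|_{\rm TV}.\qquad\square$$

For finitely valued random variables $U,V$, let $\ell_{UV}$ be the density of their joint law with respect to the product of their marginals. Write $\ell(U,V)$ for the random variable $\ell_{UV}(U,V)$.

**Lemma 2.** If $U',U,V,V'$ form a Markov chain in this order, then $\mathbb E[\ell(U',V')/\ell(U,V)]\le1$. In particular, $\mathbb E[1/\ell(U,V)]\le1$.

*Proof.* Weight the joint law by $1/\ell(U,V)$. The resulting measure is dominated by the product of the laws of $(U',U)$ and $(V,V')$. Under that product, $\ell_{U'V'}$ has mean one. For the last claim, take $U'$ and $V'$ constant. $\square$

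**Lemma 3.** Let $f:\{1,\dots,p\}\to[1,\Lambda]$ be nondecreasing. Let $E$ be the set of $t$ such that $f(t)/t\ge f(u)/u$ for some $u<t$. Then $\sum_{t\in E}w_{t-1}\le\log\Lambda$.

*Proof.* Put $h(t)=t\min_{u\le t}f(u)/u$. Then $h\le f$, and for $t\ge2$,
$$h(t)=\min\Big\{f(t),\frac t{t-1}h(t-1)\Big\}\ge h(t-1).$$
For $t\in E$ the second term attains the minimum, so $\log h$ increases by exactly $w_{t-1}$. Finally, $h(1)\ge1$ and $h(p)\le\Lambda$. $\square$

**Lemma 4.** On a finite product probability space, let $D$ be the weighted Hamming distance to a nonempty set $\mathcal G$. Suppose the weights are nonnegative and their squares sum to at most $\sigma^2$. Then, for $r\ge0$,
$$\mathbb P(\mathcal G)\,\mathbb P(D\ge r)\le e^{-r^2/\sigma^2}.$$

*Proof.* Let $m=\mathbb ED$. McDiarmid's inequality [18] bounds each of $\mathbb P(D\ge m+t)$ and $\mathbb P(D\le m-t)$ by $e^{-2t^2/\sigma^2}$ for $t\ge0$. Hence $\mathbb P(\mathcal G)\le e^{-2m^2/\sigma^2}$ and $\mathbb P(D\ge r)\le e^{-2(r-m)_+^2/\sigma^2}$. Now use $m^2+(r-m)_+^2\ge r^2/2$. $\square$

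## Appendix B. Fragile Paths

### B.1 Proof of Proposition 1

For a path $\omega=(x_0,\dots,x_k)$, write $e_i=(x_{i-1},x_i)$, $Q(\omega)=\prod_iQ(e_i)$ and $R(\omega)=\prod_iR_i(e_i)$. Independence gives $\mathbb ER(\omega)=Q(\omega)$. Paths with $Q(\omega)=0$ can be ignored.

Let $U(x,y)$ be the sum of $R(\omega)$ over paths from $x$ to $y$ for which $[0,k]$ is not fragile. Bounding the fragile paths by their first moment gives
$$\mathbb E\,d_\nu(R_1\cdots R_k,Q^k)\le\beta_k+\frac12\sum_{x,y}\nu(x)\sqrt{\operatorname{Var}U(x,y)}.\tag{2}$$

For any edge $e$ leaving $z$ and any edge $e'$, the multinomial second moments give
$$\mathbb E[R_i(e)R_i(e')]\le Q(e)\Big(Q(e')+\frac{\mathbf 1\{e'=e\}}{m_z}\Big).$$
Multiplying over $i$ and expanding, we obtain
$$\operatorname{Cov}(R(\omega),R(\omega'))\le Q(\omega)\sum_{\emptyset\ne S\subseteq\{1,\dots,k\}}\ \prod_{i\in S}\frac{\mathbf 1\{e_i'=e_i\}}{m_{x_{i-1}}}\prod_{i\notin S}Q(e_i').$$
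The right side is nonnegative. To bound the variance, we may therefore sum it over all $\omega'$ from $x$ to $y$, keeping only $\omega$ non-fragile.

Fix $\omega$ and $S$. Deleting the edges indexed by $S$ partitions $[0,k]$ into intervals $I_j=[u_j,v_j]$, for $0\le j\le|S|$. Their right endpoints are $k$ and the points $i-1$ with $i\in S$. The sum over $\omega'$ of the term indexed by $S$ equals
$$\prod_{i\in S}\frac1{m_{x_{i-1}}}\prod_jQ^{v_j-u_j}(x_{u_j},x_{v_j})=Q^k(x,y)\,e^{a([0,k])-\sum_ja(I_j)}\prod_{i\in S}\frac{n\nu(x_{i-1})}{m_{x_{i-1}}}.$$
Since $\omega$ is not fragile, the exponential is at most $K^{15|S|}$. The last product is at most $K^{-18|S|}$. Summing over $S$ and $\omega$ gives
$$\operatorname{Var}U(x,y)\le Q^k(x,y)^2\big((1+K^{-3})^k-1\big)\le2K^{-2}Q^k(x,y)^2.$$
Substituting into (2) proves the proposition. $\square$

### B.2 Proof of Proposition 2

Let $X_0,\dots,X_{K-1}$ be a stationary path. For $I=[u,v]$, write $\ell(I)=\ell(X_u,X_v)$, so that $a(I)=\log(n/\ell(I))$.

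**Step 1: approximate monotonicity.** Call the path *regular* if, for all intervals $I\subseteq J\subseteq[0,K-1]$,
$$-\lambda\le a(I)\le\log n+\lambda,\qquad a(I)\le a(J)+\lambda.\tag{3}$$
We have $\mathbb E\ell(I)\le\mathbb E[1/\nu(X_v)]\le n$. Lemma 2 gives $\mathbb E[1/\ell(I)]\le1$ and $\mathbb E[\ell(J)/\ell(I)]\le1$. By Markov's inequality, each inequality in (3) fails with probability at most $e^{-\lambda}=K^{-5}$. There are $K(K+1)+\binom{K+3}4\le K^4$ such inequalities. So the path is regular with probability at least $1-1/K$.

**Step 2: a partition cost.** Fix a regular path, and put
$$b(J)=\lambda+\max\Big\{0,\max_{I\subseteq J}a(I)\Big\}.$$
This function is monotone under inclusion. By (3),
$$a(J)+\lambda\le b(J)\le a(J)+2\lambda,\qquad\lambda\le b(J)\le\log n+2\lambda.$$
Let $c(J)$ be the minimum of $\sum_ib(I_i)$ over all partitions of $J$ into intervals, including the trivial partition. Restricting a partition to a subinterval shows that $c$ is monotone. Moreover, $c/\lambda$ takes values in $[1,\Lambda]$, where $\Lambda=2+(\log n)/\lambda$.

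Suppose $J$ is fragile, with witnessing partition $I_0,\dots,I_r$. Then
$$\sum_ib(I_i)\le\sum_ia(I_i)+2\lambda(r+1)<a(J)+2\lambda-\lambda r\le b(J).$$
So an optimal partition of $J$ has at least two blocks. It follows that $J$ splits into a nonempty prefix $J_1$ and a nonempty suffix $J_2$ with $c(J)\ge c(J_1)+c(J_2)$. Writing $|J|$ for the number of points, we have $|J|=|J_1|+|J_2|$, and hence
$$\frac{c(J)}{|J|}\ge\frac{c(J_1)}{|J_1|}\qquad\text{or}\qquad\frac{c(J)}{|J|}\ge\frac{c(J_2)}{|J_2|}.\tag{4}$$

**Step 3: counting scales.** Give an interval with $k+1$ points the weight $w_k$. Fix a left endpoint $u$, and apply Lemma 3 to $f(t)=c([u,u+t-1])/\lambda$. The intervals starting at $u$ that satisfy the first alternative in (4) have total weight at most $\log\Lambda$. The same holds for each right endpoint and the second alternative.

The fragile intervals of a regular path therefore have total weight at most $2K\log\Lambda$. On any path their total weight is at most $K\log K$. Taking expectations and using stationarity,
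$$\sum_{k=1}^{K-1}(K-k)w_k\beta_k\le2K\log\Lambda+\log K.$$
Since $kw_k\le1$, we also have $\sum_{k<K}kw_k\beta_k\le K$. Adding the two bounds and dividing by $K$ gives
$$\sum_{k<K}w_k\beta_k\le2\log\Lambda+1+\frac{\log K}K,$$
which implies the claim. $\square$

## Appendix C. Proof of Theorem 1

We use the classical array representation [17]. Attach to each $x$ an independent i.i.d. sequence with law $P(x,\cdot)$, and let the $j$-th query at $x$ return its $j$-th term. Every deterministic count vector then defines an empirical matrix. We first treat fixed counts, and then take a union bound over all count vectors.

In C.1 and C.2, fix a deterministic $Z$, a pair $(\pi,\nu)$ that it covers, and $1\le k<K$. Put
$$F_k=d_\nu(\widehat P_\pi^k,P_\pi^k).$$
Summing over the support of $\nu$, we have $\sum_x\nu(x)^2/Z_x\le1/(nK^{21})$. Cauchy–Schwarz and $|\mathcal S|\le n$ then give
$$\mathbb E\|\nu\widehat P-\nu P\|_{\rm TV}\le\frac12\Big(n\sum_x\frac{\nu(x)^2}{Z_x}\Big)^{1/2}\le K^{-10}.\tag{5}$$

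### C.1 The expected error

**Restoring invariance.** An optimal coupling of $\nu P_\pi$ and $\nu$ gives a stochastic matrix $G$ such that
$$\nu P_\pi G=\nu,\qquad\sum_y\nu P_\pi(y)\,(1-G(y,y))\le K^{-3}.$$
Set $Q=P_\pi G$ and $\widehat Q=\widehat P_\pi G$. Then $\nu Q=\nu$ and $d_\nu(Q,P_\pi)\le K^{-3}$. Since the sampled rows are unbiased, also $\mathbb E\,d_\nu(\widehat Q,\widehat P_\pi)\le K^{-3}$. Lemma 1 and (5) yield
$$d_\nu(Q^k,P_\pi^k)+\mathbb E\,d_\nu(\widehat Q^k,\widehat P_\pi^k)\le2K^{-2}+K^{-8}\le2/K.\tag{6}$$
The support of $\nu$ is closed under $Q$, and almost surely under $\widehat Q$. We restrict both matrices to it. Let $\beta_k$ be the fragility probabilities of $(Q,\nu)$.

**Reusing the same data at every step.** For each $i\le k$ and each $z$, draw $m_z$ indices from $\{1,\dots,Z_z\}$, uniformly and independently. For each index, take the corresponding observed next state $s'$ and draw a point from $(\pi G)(s',\cdot)$. Let $R_i^*(z,\cdot)$ be the empirical law of these $m_z$ points. Given the data, the matrices $R_i^*$ are independent with mean $\widehat Q$. By Jensen's inequality,
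$$\mathbb E\,d_\nu(\widehat Q^k,Q^k)\le\mathbb E\,d_\nu(R_1^*\cdots R_k^*,Q^k).$$

List the $km_z$ draws at $z$ in a fixed order. Whenever an index has appeared before, replace the corresponding point by a fresh draw from $Q(z,\cdot)$. Call the resulting matrices $R_i$. Given the indices, all their points are independent with the laws $Q(z,\cdot)$. Thus the $R_i$ are distributed as in Proposition 1, and they are independent of the indices.

Let $\rho_{i,z}$ be the fraction of points replaced in row $z$ of $R_i^*$. It depends only on the indices, and $\mathbb E\rho_{i,z}\le km_z/Z_z$. It bounds the total variation distance between $R_i(z,\cdot)$ and $R_i^*(z,\cdot)$. Write
$$R_1\cdots R_k-R_1^*\cdots R_k^*=\sum_iR_1\cdots R_{i-1}(R_i-R_i^*)R_{i+1}^*\cdots R_k^*.$$
Since $\mathbb E[\nu R_1\cdots R_{i-1}]=\nu$, we get
$$\mathbb E\,d_\nu(R_1\cdots R_k,R_1^*\cdots R_k^*)\le\sum_{i,z}\nu(z)\,\mathbb E\rho_{i,z}\le\frac{k^2\sum_zm_z}{nK^{21}}\le\frac2K .$$
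Together with Proposition 1 and (6), this proves
$$\mathbb EF_k\le\beta_k+5/K.\tag{7}$$

### C.2 Concentration

Let $\mathcal G$ be the set of datasets for which
$$F_k\le\mathbb EF_k+1/K\qquad\text{and}\qquad\|\nu\widehat P_\pi-\nu\|_{\rm TV}\le2K^{-3}.$$
Since $0\le F_k\le1$, Markov's inequality and (5) give
$$\mathbb P(\mathcal G)\ge\frac1{K+1}-K^{-7}\ge\frac1{2K}.$$

Give each sample at $x$ the weight $\nu(x)/Z_x$. The squared weights sum to at most $1/(nK^{21})$. The weighted Hamming distance between two datasets bounds the $d_\nu$ distance between their matrices $\widehat P_\pi$.

Suppose a dataset is within distance $K^{-2}$ of some member of $\mathcal G$. Apply Lemma 1, with $A$ the matrix $\widehat P_\pi$ of that member. The triangle inequality gives
$$F_k\le\mathbb EF_k+1/K+kK^{-2}+2k^2K^{-3}\le\mathbb EF_k+4/K.$$
By Lemma 4 and (7),
$$\mathbb P(F_k>\beta_k+9/K)\le2Ke^{-nK^{17}}.\tag{8}$$

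### C.3 Uniformity and discounting

The number of count vectors with sum $T$ is at most
$$\binom{T+n}n\le\big(e(1+T/n)\big)^n\le e^{n(K^{16}+2)}.$$
For each such vector, view the pairs it covers as a subset of the unit ball of $\mathbb R^{2n}$, with norm $\max\{\|\nu\|_1,\max_s\|\pi(s,\cdot)\|_1\}$. Choose a maximal $K^{-2}$-separated subset of these pairs. By the usual volume bound, it has at most $(3K^2)^{2n}$ elements.

Moving a covered pair to its nearest element of this net changes each row of $P_\pi^k$ and $\widehat P_\pi^k$ by at most $kK^{-2}/2$ in total variation. It changes $\nu$ by at most $K^{-2}/2$. Hence it changes $F_k$ by at most $2/K$.

Apply (8) to every count vector, every net element and every $k<K$. The total failure probability is at most
$$2K^2(3K^2)^{2n}\,e^{n(K^{16}+2)-nK^{17}}\le e^{-nK}.$$
Outside this event, every pair covered by the realized counts satisfies $F_k\le\beta_k+11/K$ for all $k<K$. Here $(\beta_k)$ is the sequence attached to its nearest net element. Proposition 2 and $(\log K)/K\le1/e$ give
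$$\sum_{k=1}^{K-1}w_kF_k\le2\log\Big(2+\frac{\log n}{\log K}\Big)+6.\tag{9}$$

Now define $F_k$ by the same formula for all $k\ge1$, and let $\tilde w_k=w_k\mathbf 1\{k<K\}$. This sequence is nonincreasing and $F_k\le1$. So, for each $t\ge0$,
$$\sum_{k\ge H}\tilde w_kF_{k+t}\le\sum_{k\ge H}\tilde w_{k+t}F_{k+t}+\sum_{k\ge H}(\tilde w_k-\tilde w_{k+t})\le\sum_{k=1}^{K-1}w_kF_k+\frac tH .$$
By convexity, $d_\nu(\widehat M_{\pi,k},M_{\pi,k})\le\mathbb E_\tau F_{k+\tau}$. Since $\mathbb E\tau\le H$, inequality (1) follows from (9) for every $\gamma$. $\square$

### C.4 Proof of Corollary 1

For the stated $K$ we have $\log K\ge9$. The right side of (1) is then at most $2\log(100\log n)\le\varepsilon\log(K/H)$. This proves (i).

For (ii), the count condition in Definition 1 holds with equality. Let $X_0,\dots,X_T$ be the visited pairs. For any $E\subseteq\mathcal X$,
$$\nu P_\pi(E)-\nu(E)\le\frac1T\sum_{t<T}\big(P_\pi(X_t,E)-\mathbf 1\{X_{t+1}\in E\}\big)+\frac1T.$$
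The summands are martingale differences bounded by one. By the Azuma–Hoeffding inequality, their average exceeds $K^{-3}/2$ with probability at most $e^{-nK^{15}/8}$. A union bound over the $2^n$ sets shows that $(\pi,\nu)$ is covered with probability at least $1-e^{-nK}$. Now apply (i). $\square$

## Appendix D. Proof of Theorem 2

We put a prior on chains with two independent components. The first is hard at every small shift, and the second is hard at every large shift. The *transcript* consists of the learner's randomness, its observations and the extra information granted below.

### D.1 A chain that is hard on many scales

**Lemma 5.** Let $B\ge4$, $L\ge3$ and $g\ge2$ be integers. Put
$$R=(B^2-B)B^{L+1},\qquad h_B=\frac{2\log2-5/B}{\log B},$$
and suppose $n\ge2Rg^{2^{L+1}}$. There is a random chain on at most $n/2$ states, with a fixed invariant measure $\nu_1$, such that the following holds. After at most $nN$ queries, let a stochastic matrix $\widehat M$ and a probability law $\mu$ on times be determined by the transcript. Then
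$$\mathbb E\Big[d_{\nu_1}\Big(\widehat M,\sum_t\mu(t)P^t\Big)\,\Big|\,\text{transcript}\Big]\ge h_B\,\mu([1,B^{L-2}])-\frac{8NR+2L}g .$$

*Proof.* **Construction.** A state has three parts:

- a speed $v\in\{B,\dots,B^2-1\}$;
- a clock $c\in\mathbb Z/B^{L+1}\mathbb Z$;
- registers $u_m\in\{1,\dots,q_m\}$, for $1\le m\le L+1$.

For $m\le L$, set
$$q_m=g^{2^m},\qquad d_m=q_m/g=g\prod_{i<m}q_i.$$
Choose $q_{L+1}$ so that the number of states $n_1=R\prod_mq_m$ lies in $[n/4,n/2]$. For every $m\le L$ and every value of $u_{>m}=(u_{m+1},\dots,u_{L+1})$, draw $d_m$ uniform permutations $\sigma_j^{m,u_{>m}}$ of $\{1,\dots,q_m\}$. All these permutations are independent.

A step keeps $v$ fixed and advances the clock from $c$ to $c+v$. Its *level* is the largest $m\le L$ such that $(c,c+v]$ contains a multiple of $B^m$. Such an $m\ge1$ exists because $v\ge B$. A step of level $m$ acts on the registers as follows:

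- it redraws $u_1,\dots,u_{m-1}$ uniformly;
- it replaces $u_m$ by $\sigma_j^{m,u_{>m}}(u_m)$, where $j\le d_m$ is uniform;
- it leaves $u_{>m}$ unchanged.

For each speed, this kernel is doubly stochastic. Let $\nu_1$ give speed $v$ the probability $w_v/\log B$, and make all other coordinates independent and uniform. Then $\nu_1$ is invariant.

**What the learner knows.** We reveal $j$ with every query, so a query reveals one entry of one permutation. Given the transcript, each permutation is uniform subject to its revealed entries.

Call an entry *exposed* if it has been revealed, or if more than half of its permutation has been revealed. At most $2nN$ entries are exposed. Level $m$ has
$$d_m\prod_{i\ge m}q_i=gn_1/R$$
entries, so its exposed fraction is at most $8NR/g$. Every unexposed entry is conditionally uniform on at least $q_m/2$ values.

For a state $x=(v,c,u)$, define a set $E_x$ of states. A state belongs to $E_x$ if, for some $m\le L$ and $j\le d_m$, the entry $\sigma_j^{m,u_{>m}}(u_m)$ is unexposed and equals the $m$-th register of that state. Any given state lies in $E_x$ with conditional probability at most $\sum_m2d_m/q_m$. Hence
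$$\mathbb E[\widehat M(x,E_x)\mid\text{transcript}]\le2L/g.\tag{10}$$

**Where the chain goes.** Say that $(v,c,t)$ *isolates* level $m$ if $(c,c+tv]$ contains exactly one multiple of $B^m$ and no multiple of $B^{m+1}$. These events are disjoint for different $m$.

On such an event, one of the first $t$ steps has level $m$ and all the others have lower level. The $m$-th register at time $t$ is then $\sigma_j^{m,u_{>m}}(u_m)$ for a uniform $j$. Let $p_t$ be the $\nu_1$-probability that some level $m\le L$ is isolated. Under $\nu_1$, the registers are uniform and independent of $(v,c)$. Therefore
$$\sum_x\nu_1(x)P^t(x,E_x)\ge p_t-8NR/g.\tag{11}$$

**The isolation probability.** Let $\varphi(z)=\max\{0,\min(z,2-z)\}$. For a uniform clock, $(c,c+tv]$ contains exactly one multiple of $B^m$ with probability $\varphi(tv/B^m)$. Given this event, that multiple is divisible by $B^{m+1}$ with probability $1/B$. Thus
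$$p_t=\frac{1-1/B}{\log B}\sum_{m=1}^L\sum_{v=B}^{B^2-1}w_v\,\varphi(tv/B^m).$$
The double sum is a Riemann sum, in the variable $\log z$, for
$$\int_{tB^{1-L}}^{tB}\varphi(z)\,\frac{dz}z.$$
Its mesh is at most $1/B$ and $\varphi$ has total variation $2$, so its error is at most $2/B$. Also,
$$\int_0^\infty\varphi(z)\,\frac{dz}z=2\log2.$$
For $1\le t\le B^{L-2}$, the range of integration omits at most $1/B$ of this integral. Hence
$$p_t\ge\frac{(1-1/B)(2\log2-3/B)}{\log B}\ge h_B.$$

The total variation distance in row $x$ is at least $\sum_t\mu(t)P^t(x,E_x)-\widehat M(x,E_x)$. Average over $x$ and use (10) and (11). $\square$

### D.2 A chain that is hard at all large shifts

Take $\lfloor n/4\rfloor$ disjoint pairs of states, with uniform measure $\nu_2$. For large $n$ there are at least $n/5$ pairs. Each pair is independently *frozen* or *active*, with equal probability. In a frozen pair the state never changes. In an active pair, with probability $p=1/(100N)$ at each step, the state is redrawn uniformly within the pair. We tell the learner whenever a redraw occurs.

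The number of observed redraws is stochastically dominated by a binomial variable of mean at most $n/100$. It is therefore at most $n/50$ with probability $1-o(1)$. At most $n/10$ pairs receive more than $10N$ queries. So, with probability $1-o(1)$, at least $40\%$ of the pairs receive at most $10N$ queries and show no redraw.

For each such pair, the posterior odds of being active lie in $[0.9,1]$. Both possibilities thus have posterior probability at least $0.47$. If $k\ge100N$, the two possible rows of $M_k$ are at distance at least $(1-e^{-1})/2>0.31$. The triangle inequality gives, outside an event of probability $o(1)$ and whenever $k\ge100N$,
$$\mathbb E[d_{\nu_2}(\widehat M,M_k)\mid\text{transcript}]\ge0.4\cdot0.47\cdot0.31>\frac1{20}.\tag{12}$$

### D.3 Choice of parameters

Take the disjoint union of the two components, with $\nu=(1-40\varepsilon)\nu_1+40\varepsilon\nu_2$. Queries to one component reveal nothing about the other. The bounds above remain valid when $\widehat M$ puts mass on both components. Set
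$$B=\big\lceil2^{(2-\theta/2)/\varepsilon}\big\rceil,\qquad L=\big\lfloor(1-\theta/4)\log_2\log n\big\rfloor,\qquad g=\lceil NR\log n\rceil.$$
As $\varepsilon\to0$, we have $h_B/\varepsilon\to(1-\theta/4)^{-1}>1$. Choose $\varepsilon_0<1/40$ so that $(1-40\varepsilon)h_B>\varepsilon$ for all $\varepsilon<\varepsilon_0$.

Fix such an $\varepsilon$ and let $n\to\infty$. Then $\log g=O(\log\log n)$ and $2^L\le(\log n)^{1-\theta/4}$. Lemma 5 therefore applies, and its last term is $o(1)$. Since $(1-\theta/4)(2-\theta/2)>2-\theta$, we also have $B^{L-2}/K_0\to\infty$.

If the learner outputs $k\le100K_0$, apply Lemma 5 with $\mu$ the law of $k+\tau$. The conditional risk is at least $(1-40\varepsilon)h_B-o(1)$.

If it outputs $k>100K_0$, the hypothesis of the theorem forces $N\le K_0$. Then (12) gives conditional risk at least $2\varepsilon$, outside an event of probability $o(1)$.

The Bayes risk therefore exceeds $\varepsilon$ for large $n$, and so does the risk for some chain in the family. $\square$

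## Appendix E. Proof of Theorem 3

Restrict the chain to the support of $\nu$, and set the features to zero elsewhere.

**Choosing the scale.** Let $\mathcal I_t$ be the mutual information between $X_0$ and $X_t$ in the stationary chain. It is nonincreasing in $t$ and lies in $[0,\log n]$.

For $j\in\{H,2H,\dots,2^{L-1}H\}$, form a Markov chain $X',X,U,Y,Y'$ with $X'\sim\nu$ and successive kernels $P^j,P^j,M_j,P^j$. The kernel from $X$ to $Y$ is $M_{2j}$. The entropy of $\tau$ is at most $1+\log H$, and $\mathbb P(\tau>4j)\le e^{-4j/H}$. Revealing $\tau$ increases mutual information by at most its entropy, so
$$\mathcal I(X';Y')\ge\mathbb E\,\mathcal I_{4j+\tau}-1-\log H\ge\mathcal I_{8j}-e^{-4j/H}\log n-1-\log H.$$

Put $\Delta_j=\mathcal I_j-\mathcal I(X';Y')+2$, which is positive by data processing. Over our $L$ values of $j$, the differences $\mathcal I_j-\mathcal I_{8j}$ sum to at most $3\log n$. The terms $e^{-4j/H}$ sum to at most one. At least half of these values therefore satisfy
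$$\Delta_j\le\frac{8\log n}L+2\log H+6.\tag{13}$$
Fix one of them, and let $k=2j$.

**Truncating the factors.** Let $(V,V')$ be any of the five pairs
$$(X',X),\quad(X,U),\quad(U,Y),\quad(Y,Y'),\quad(X,Y).$$
Its mutual information is at most $\mathcal I_j$. Lemma 2 gives $\mathbb E[\log(\ell(X',Y')/\ell(V,V'))]_+\le1$. Hence
$$\mathbb E\,\big|\log\ell(V,V')-\log\ell(X',Y')\big|\le\Delta_j.$$
Set $D=e^{10\Delta_j/\varepsilon}$. Let $E$ be the event that the five densities $\ell(V,V')$ are all within a factor $D$ of one another. Markov's inequality, applied to the sum of the five deviations, gives $\mathbb P(E)\ge1-\varepsilon/2$.

By the Markov property, we can realize $X'=\eta(X)$ and $Y'=\zeta(Y)$ using random functions $\eta,\zeta$ independent of $(X,U,Y)$. Fix a realization of these functions for which $\mathbb P(E)\ge1-\varepsilon/2$, keeping the original density functions. Define
$$\alpha(x)=D\,\ell_{X'X}(\eta(x),x),\qquad\alpha'(y)=D\,\ell_{YY'}(y,\zeta(y)),$$
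and
$$f_x(u)=\ell_{XU}(x,u)\,\mathbf 1\{\ell_{XU}(x,u)\le\alpha(x)\},\qquad g_y(u)=\ell_{UY}(u,y)\,\mathbf 1\{\ell_{UY}(u,y)\le\alpha'(y)\}.$$
Each untruncated density has $\nu$-mean one in $u$. So, in $\ell^2(\nu)$, we have $\|f_x\|^2\le\alpha(x)$ and $\|g_y\|^2\le\alpha'(y)$. Neither truncation is active on $E$, which gives
$$\mathbb P(X=x,Y=y,E)\le\nu(x)\nu(y)\langle f_x,g_y\rangle_\nu\le\nu(x)M_k(x,y).\tag{14}$$
Whenever the left side is positive, we also have $\sqrt{\alpha(x)\alpha'(y)}\le D^2\ell_{XY}(x,y)$.

**Reducing the dimension.** Let $\delta=\varepsilon/(4D^2)$. The inner product form of the Johnson–Lindenstrauss lemma [19] gives a linear map $W$, into dimension $O(\delta^{-2}\log n)$, such that for all $x,y$,
$$|\langle Wf_x,Wg_y\rangle-\langle f_x,g_y\rangle_\nu|\le\delta\|f_x\|\|g_y\|.$$
Set
$$\phi(x)=\big(Wf_x,\sqrt{\delta\alpha(x)}\big),\qquad\psi(y)=\big(Wg_y,-\sqrt{\delta\alpha'(y)}\big).$$
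Then
$$\langle f_x,g_y\rangle_\nu-2\delta\sqrt{\alpha(x)\alpha'(y)}\le\langle\phi(x),\psi(y)\rangle\le\langle f_x,g_y\rangle_\nu .$$
The upper bound and (14) give $0\le\widetilde M\le M_k$ entrywise. Sum the lower bound over the pairs for which the left side of (14) is positive. This yields
$$\sum_{x,y}\nu(x)\widetilde M(x,y)\ge\mathbb P(E)-2\delta D^2\ge1-\varepsilon.$$
Hence $d_\nu(\widetilde M,M_k)\le\varepsilon$. The dimension is $O(\varepsilon^{-2}D^4\log n)$, which has the stated form by (13). $\square$
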